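# The black-box cost of log-normal moments in free energy exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs free energies for log-normal imaging contain exponentials of individual entries of the uncertainty covariance. For large images, this covariance is available only through routines that apply it to a vector or draw a Gaussian sample from it. We determine how many such calls are needed to evaluate a positively weighted sum of log-normal means to relative accuracy $\varepsilon$, with probability $2/3$. If all log-variances are at most $v$, with $v\ge1$ and $\varepsilon\le1/10$, the worst-case number is
$$\Theta\!\left(\frac{v^2}{\ln(1+v\varepsilon)}\right).$$
An explicit unbiased estimator attains this for any number of pixels, and no adaptive algorithm restricted to these calls does better. Both kinds of call are needed: samples alone require $\Theta(v^2/\varepsilon^2)$ calls, and products alone require $e^{\Theta(v)}$ at fixed accuracy. For general square-integrable energies, we show that recombining samples replaces the second-moment factor in the Monte Carlo sample size by the square of its logarithm. All bounds count covariance calls, not arithmetic operations.

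## I. INTRODUCTION

### A. Log-normal free energies

Positive fields, such as a sky brightness or a gas density, are commonly modeled as exponentials of Gaussian fields. When their posterior is approximated by a Gaussian with covariance $D$, the Gibbs free energy depends on the numbers $e^{D_{xy}}$. This is awkward, because $D$ is an implicit operator, and every use of it costs the solution of a large linear system.

Enßlin and Knollmüller met this obstacle in their *free energy exploration* (FrEE) strategy [1, Apps. A–C]. An exact treatment appeared to require all entries of $D$, which is $10^{12}$ numbers for a megapixel image. They therefore probed only the diagonal, by applying $D$ to random vectors, and replaced $D_{xy}$ by a fixed multiple of $D_{xx}+D_{yy}$. Here we ask how cheaply these terms can be evaluated with a guaranteed accuracy.

Let $v$ bound the variances that appear in the exponents, and let $\varepsilon$ be the relative accuracy. The successors of FrEE [2, 3] average the energy over samples, each of which can be drawn with about one linear solve [4]. Such an average can need of order $e^{v}/\varepsilon^2$ samples. Estimating all variances from samples, as in Refs. [5, 6], and inserting them into a sum of $J$ terms gives the bound $O(v^2\varepsilon^{-2}\ln J)$. The faster rate $1/\varepsilon$ is known for the trace [7, 8], and there are lower bounds for spectral sums [9]. Those results do not cover entrywise exponentials.

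We show that for sums with positive weights the answer is $v^2/\ln(1+v\varepsilon)$, up to absolute constants, when $v\ge1$ and $\varepsilon\le1/10$. At high accuracy this is $v/\varepsilon$, and at fixed accuracy it is $v^2/\ln v$ for large $v$. To our knowledge, both the upper and the lower bound are new.

Several ingredients have a history. Our estimator contains Finney's unbiased estimator of a log-normal mean [10]. Evaluating a function on unit combinations of Gaussian samples was used by Ghazi, Kamath and Raghavendra [11] for low-degree polynomials, with a number of samples exponential in the degree. Treating a low-rank part exactly and the rest stochastically is the idea of Hutch++ [7]. We select that part by a variant of the pinning argument [12, 13] and of randomly pivoted Cholesky factorization [14]. The lower bounds build on Gaussian conditioning [15], on the Wishart instances of Ref. [16], and on the reduction to block Krylov spaces in Ref. [17].

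Two further difficulties arise here. The pixels that dominate the sum are unknown, so the algorithm must pin from an incorrect distribution. Conversely, they can be so few that an algorithm could afford to inspect them all, so the lower bound must show that they cannot be found.

### B. Structure of this work

Sect. II defines the problem and states the results. Sect. III analyzes the recombination of samples, and Sect. IV builds the optimal estimator from it. The matching lower bound is proved in Sect. V. Sect. VI applies the results to the likelihoods of Ref. [1], and Sect. VII concludes. Appendices A and B treat algorithms that use only samples or only products.

## II. FREE ENERGY TERMS

### A. Basics

We write the field on $n$ pixels as $m+\varphi$, where $m$ is known and $\varphi$ follows the centered Gaussian $\mathcal G(\varphi,D)$. Averages over $\varphi$ are denoted by $\langle\cdot\rangle$, other expectations by $\mathbb E$, and transposition by $\dagger$. The pixel basis vectors are $e_x$.

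A *log-normal moment* is a finite sum
$$Z(D)=\sum_\alpha w_\alpha\langle e^{u_\alpha^\dagger\varphi}\rangle=\sum_\alpha w_\alpha\, e^{u_\alpha^\dagger Du_\alpha/2},\tag{1}$$
with known weights $w_\alpha>0$ and known vectors $u_\alpha$. We call a positive semidefinite $D$ *admissible* if $u_\alpha^\dagger Du_\alpha\le v$ for all $\alpha$.

For an instrument with response $R$ and noise covariance $N$, the difficult term of Ref. [1] is
$$\sum_{xy}(R^\dagger N^{-1}R)_{xy}\;e^{m_x+m_y}\;e^{(D_{xx}+D_{yy})/2+D_{xy}}.\tag{2}$$
If $R$ has nonnegative entries and $N$ is diagonal, this has the form (1), with $u_{(x,y)}=e_x+e_y$ and $v=4\max_xD_{xx}$. The expected photon count $1^\dagger R\,\langle e^{m+\varphi}\rangle$ has the form (1) with $u_x=e_x$. A sum with weights of both signs is a difference of two moments, and our guarantee for it is relative to their sum.

### B. Operator calls

An algorithm can learn about $D$ through two kinds of call:

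* A **product** returns $D\xi$ for a chosen vector $\xi$.
* A **sample** returns a fresh draw from $\mathcal G(\varphi,D)$.

Calls are exact and may be chosen adaptively and at random. All other computation is free. Let $k_*(v,\varepsilon)$ be the least number such that every moment (1) has an algorithm that makes at most this many calls and returns $\widehat Z$ with
$$\Pr\big(|\widehat Z-Z(D)|\le\varepsilon Z(D)\big)\ge\tfrac23\quad\text{for all admissible }D.$$
Throughout, $v\ge1$ and $0<\varepsilon\le1/10$.

### C. Results

**Theorem 1.** *There is an absolute constant $c>0$ such that*
$$c\,\frac{v^2}{\ln(1+v\varepsilon)}\;\le\; k_*(v,\varepsilon)\;\le\;3\left\lceil\frac{5v^2}{\ln(1+v\varepsilon)}\right\rceil .$$
*The upper bound is attained by an unbiased estimator. The lower bound already holds for $Z=\sum_xe^{D_{xx}/2}$, with $n$ polynomial in $v/\varepsilon$.*

After rescaling $D$ by a factor of four, this hard instance is Eq. (2) with $R=N=\mathbb 1$ and $m=0$.

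The next result needs no positivity. Given samples $\varphi_1,\dots,\varphi_k$, define the *recombined average*
$$\widehat f=\int d\theta\; f\Big(\sum_{i=1}^k\theta_i\varphi_i\Big),\tag{3}$$
where $d\theta$ is the uniform probability measure on the unit sphere of $\mathbb R^k$.

**Theorem 2.** *Let $f$ be a scalar or vector-valued function with $\langle|f|\rangle\le A$ and $\langle|f|^2\rangle\le e^\ell A^2$, where $A>0$ and $\ell\ge1$. Then $\widehat f$ is unbiased for $\langle f\rangle$, and*
$$\mathbb E\,|\widehat f-\langle f\rangle|^2\le4A^2\big(e^{2\ell^2/k}-1\big).$$
*For $k\ge2\ell^2$, this is at most $14A^2\ell^2/k$.*

The corresponding bound for the ordinary sample average is $A^2e^\ell/k$.

**Theorem 3.** *(a) If only samples are allowed, the least number of calls lies between $v^2/(81\varepsilon^2)$ and $\lceil2v^2/\varepsilon^2\rceil$.*

*(b) If only products are allowed, it is at most $\lceil3e^{v/2}/\varepsilon^2\rceil$, and it is at least $e^{v/500}$ once $v$ exceeds an absolute constant.*

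We will use the standard bounds for a $\chi^2$ variable $h$ with $r$ degrees of freedom,
$$\mathbb E\,e^{t(h-r)}\le e^{2rt^2}\quad(|t|\le\tfrac14),\qquad\Pr(|h-r|\ge\Delta)\le2e^{-\Delta^2/(8r)}\quad(0\le\Delta\le r).\tag{4}$$

## III. SAMPLE RECOMBINATION

### A. Overlaps

For every unit vector $\theta$, the field $\sum_i\theta_i\varphi_i$ is an exact draw from $\mathcal G(\varphi,D)$. Hence Eq. (3) is unbiased.

The fields belonging to $\theta$ and $\theta'$ have cross-covariance $\rho D$, where $\rho=\theta^\dagger\theta'$. For independent uniform $\theta$ and $\theta'$, the overlap $\rho$ is symmetric, with moments
$$\mathbb E\rho^{2j}=\frac{(2j-1)!!}{k(k+2)\cdots(k+2j-2)}\le\frac{(2j-1)!!}{k^j}.$$
Summing the series gives
$$\mathbb E\,e^{t\rho}=\mathbb E\cosh(t\rho)\le e^{t^2/(2k)}.\tag{5}$$

### B. Proof of Theorem 2

Set $A=1$. Let $C(\rho)=\mathbb E\,f(\varphi)^\dagger f(\varphi')$ for jointly Gaussian fields with covariance $D$ and cross-covariance $\rho D$. Expanding $f$ in Hermite polynomials gives
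$$C(\rho)=\sum_{j\ge0}c_j\rho^j,\qquad c_j\ge0,\qquad c_0=|\langle f\rangle|^2.$$
By the symmetry of $\rho$, the variance of $\widehat f$ is $\mathbb E\,V(\rho)$, where $V(\rho)=\sum_{j\ge1}c_{2j}\rho^{2j}$.

Nelson's hypercontractive inequality [18] states that, for $0\le\rho\le1$,
$$\mathbb E\,|f(\varphi)||f(\varphi')|\le\|f\|_{1+\rho}^2,\qquad\text{where }\|f\|_p=\langle|f|^p\rangle^{1/p}.$$
Hölder's inequality gives $\|f\|_{1+\rho}\le\|f\|_1^{1-t}\|f\|_2^{t}$ with $t=2\rho/(1+\rho)$. Therefore
$$V(\rho)\le C(|\rho|)\le e^{2\ell|\rho|}\qquad(|\rho|\le1).$$
For $|\rho|\le1/\ell$, the power series improves this to
$$V(\rho)\le(\ell\rho)^2\,V(1/\ell)\le e^2(\ell\rho)^2.$$
Now $4(\cosh y-1)$ is at least $2y^2$ for all $y$, and at least $e^y$ for $y\ge2$. In both ranges of $\rho$ we thus have
$$V(\rho)\le4\,[\cosh(2\ell\rho)-1].$$
Eq. (5) gives the stated bound. The last claim follows from $e^y-1\le(e-1)y$ on $[0,1]$. ∎

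## IV. PINNED RECOMBINATION

### A. Recipe

The vector $(u_\alpha^\dagger\varphi)_\alpha$ is itself a Gaussian field. A product with its covariance, or a sample of it, costs one call to $D$. We may therefore assume
$$Z=\sum_xw_xe^{D_{xx}/2},\qquad D_{xx}\le v.$$
The share of pixel $x$ in this sum is $p_x=w_xe^{D_{xx}/2}/Z$, which the algorithm does not know.

Fix an integer $k\ge4v$. The estimator makes $3k$ calls.

1. **Survey.** Draw $k$ samples. Let $\kappa_x$ be their mean square at pixel $x$, and define probabilities $q_x\propto w_xe^{\kappa_x/2}$.

2. **Pin.** Draw $k$ pixels independently from $q$, forming a set $S$. Obtain the columns $D_{\cdot S}$ by products, and set $W=D_{\cdot S}D_{SS}^{+}$, where $+$ denotes the pseudo-inverse.

3. **Recombine.** Draw $k$ new samples $\varphi_i$ and form the residuals $\psi_i=\varphi_i-W(\varphi_i)_S$. Return
$$\widehat Z=\sum_xw_x\,e^{(WD_{S\cdot})_{xx}/2}\int d\theta\;e^{\sum_i\theta_i\psi_{ix}}.\tag{6}$$

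The integral equals the hypergeometric function ${}_0F_1\big(;k/2;\sum_i\psi_{ix}^2/4\big)$, so no numerical integration is needed.

Given steps 1 and 2, the residuals are independent centered Gaussians with covariance $D^\circ=D-WD_{S\cdot}$. Hence $\widehat Z$ is conditionally unbiased.

### B. Quality of the survey

We measure the mismatch between $q$ and $p$ by $\chi=\sum_xp_x^2/q_x$. With $\delta_x=(\kappa_x-D_{xx})/2$, we have
$$\chi=\sum_{xy}p_xp_y\,e^{\delta_y-\delta_x}.$$
Since $v/k\le1/4$, Eq. (4) gives $\mathbb E\,e^{\pm2\delta_x}\le e^{2v^2/k}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\chi\le e^{2v^2/k}.\tag{7}$$

### C. Effect of the pins

Fix $q$. Let $D^{(j)}$ be the conditional covariance of $\varphi$ given its values at the first $j$ pins, so that $D^{(k)}=D^\circ$. Pinning $x$ next subtracts the matrix $D^{(j)}_{\cdot x}D^{(j)}_{x\cdot}/D^{(j)}_{xx}$. If the denominator vanishes, so does the column, and nothing changes. Define
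$$F_j=\sum_{xy}p_xp_y\big(D^{(j)}_{xy}\big)^2,\qquad T_j=\sum_y\frac{p_y^2}{q_y}\,D^{(j)}_{yy}.$$

The weights in $T_j$ compensate for drawing the pins from $q$ instead of $p$. Using $D^{(j)}_{xx}\le v$, the expected decrease of $T_j$ at the next pin is at least
$$\frac1v\sum_{xy}q_x\frac{p_y^2}{q_y}\big(D^{(j)}_{xy}\big)^2=\frac1v\sum_{xy}\frac12\Big(\frac{q_xp_y^2}{q_y}+\frac{q_yp_x^2}{q_x}\Big)\big(D^{(j)}_{xy}\big)^2\ge\frac{F_j}{v}.$$
The total decrease is at most $T_0\le v\chi$.

The sequence $F_j$ is nonincreasing. Indeed, it is the squared Frobenius norm of the positive semidefinite matrices $(\sqrt{p_xp_y}\,D^{(j)}_{xy})$, which decrease in the matrix order. Summing over the $k$ pins therefore gives
$$\mathbb E[F_k\,|\,q]\le v^2\chi/k.\tag{8}$$

### D. Error of the estimator

Given steps 1 and 2, the relative variance of Eq. (6) is
$$\sum_{xy}p_xp_y\big(\mathbb E\,e^{\rho D^\circ_{xy}}-1\big)\le\sum_{xy}p_xp_y\big(e^{(D^\circ_{xy})^2/(2k)}-1\big)\le\frac{F_k}{v^2}\big(e^{v^2/(2k)}-1\big).\tag{9}$$
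The first inequality is Eq. (5). The second uses convexity and $|D^\circ_{xy}|\le v$. Combining Eqs. (7)–(9), we find
$$\frac{\mathbb E(\widehat Z-Z)^2}{Z^2}\le\frac{e^{y}-1}{k},\qquad y=\frac{5v^2}{2k}.\tag{10}$$

Take $k=\lceil5v^2/\ln(1+v\varepsilon)\rceil$, which exceeds $4v$. Then
$$y\le e^y-1\le\sqrt{1+v\varepsilon}-1\le v\varepsilon/2.$$
The right side of Eq. (10) equals $2y(e^y-1)/(5v^2)$, so it is at most $\varepsilon^2/10$. Chebyshev's inequality proves the upper bound of Theorem 1, with success probability $9/10$. ∎

## V. LOWER BOUND

### A. Random covariances

We take $D=L\Sigma L^\dagger$, where $L$ is an $n\times r$ matrix of independent standard Gaussians and $\Sigma$ is a known positive semidefinite matrix. We answer each call in two steps, which reveal more than was requested:

* For a product, a *left step* reveals $t=L^\dagger\xi$. A *right step* then reveals $Lz$ for $z=\Sigma t$.
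* For a sample, the left step is empty. The right step reveals $Lz$ for $z=\Sigma^{1/2}g$, with a fresh standard Gaussian $g$.

Let $\mathcal F_0$ contain all randomness other than $L$, and let $\mathcal F_j$ also contain the first $j$ steps. Let $P_j$ and $P'_j$ be the orthogonal projectors onto the complements of the vectors $\xi$ and $z$, respectively, used in these steps. Both are $\mathcal F_{j-1}$-measurable. Quantities without a step index refer to the end of a run of $k$ calls. The ranks of $\mathbb 1-P$ and $\mathbb 1-P'$ are at most $k$.

**Lemma 1.** *The matrix $L-P_jLP'_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the matrix $P_jLP_j'$ has the law of $P_jGP_j'$, where $G$ is a fresh standard Gaussian matrix.*

*Proof.* We use induction on $j$. The new information in a left step is exactly $(P_j-P_{j+1})LP_j'$. Given $\mathcal F_j$, this matrix and $P_{j+1}LP'_j$ are mutually orthogonal projections of a standard Gaussian matrix, so they are independent. Right steps are symmetric. ∎

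### B. Exposure of a pixel

Fix a coordinate projector $\Pi$ of rank $r_0$ on $\mathbb R^r$. Let $L_x$ be row $x$ of $L$, and put $h_x=|\Pi L_x|^2$.

By Lemma 1, given $\mathcal F_j$, the vector $\Pi L_x$ is Gaussian on the range of $\Pi$. It has some mean $\mu$ and the covariance $\Gamma=(P_j)_{xx}\,\Pi P_j'\Pi$, with $0\le\Gamma\le\mathbb 1$. We define the *exposure* of $x$ as
$$\nu_{x,j}=r_0-\operatorname{Tr}\Gamma\;\le\; r_0\,[1-(P_j)_{xx}]+\operatorname{Tr}[\Pi(\mathbb 1-P'_j)].\tag{11}$$
It starts at zero, is nondecreasing, and is $\mathcal F_{j-1}$-measurable.

Tilting the law of $L$ by $e^{\beta h_x}$ multiplies the covariance of $\Pi L_x$ by $1/(1-2\beta)$. The likelihood ratio of this tilt on $\mathcal F_j$ is the martingale
$$M_{x,j}(\beta)=\mathbb E[e^{\beta h_x}|\mathcal F_j]\,/\,\mathbb E\,e^{\beta h_x}.$$

**Lemma 2.** *Let $0<\beta\le1/16$ and $\nu_*\ge0$. Call $x$ exposed if $\nu_x>\nu_*$, and denote this event by $\mathcal E_x$. Then*
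$$\mathbb E\big[M_x(\beta)^2\,1_{\mathcal E_x^c}\big]\le e^{8\beta^2\nu_*},\qquad\mathbb E\big[M_x(\beta)\,1_{\mathcal E_x}\big]\le e^{4\beta^2\nu_*}\Pr(\mathcal E_x)^{1/2}.$$

*Proof.* Put $\omega(y)=\ln(1-y)-\frac12\ln(1-2y)$. On $[0,1/8]$ we have $y\le\omega'(y)\le2y$, and hence $y^2/2\le\omega(y)\le y^2$. Gaussian integration gives
$$\ln\mathbb E[e^{\beta h_x}|\mathcal F_j]=\beta\mu^\dagger(\mathbb 1-2\beta\Gamma)^{-1}\mu-\tfrac12\operatorname{Tr}\ln(\mathbb 1-2\beta\Gamma).$$
Since $(\mathbb 1-4\beta\Gamma)^{-1}\ge(\mathbb 1-2\beta\Gamma)^{-1}$, it follows that
$$\frac{\mathbb E[e^{2\beta h_x}|\mathcal F_j]}{\mathbb E[e^{\beta h_x}|\mathcal F_j]^2}\ge e^{\operatorname{Tr}\omega(2\beta\Gamma)},\tag{12}$$
with equality at $j=0$. Consequently
$$\frac{M_{x,j}(\beta)^2}{M_{x,j}(2\beta)}\le e^{r_0\omega(2\beta)-\operatorname{Tr}\omega(2\beta\Gamma)}\le e^{8\beta^2\nu_{x,j}}.$$

Let $\tau$ be the last step $j\le 2k$ with $\nu_{x,j}\le\nu_*$. Because exposure is known one step ahead, $\tau$ is a stopping time and $\mathcal E_x\in\mathcal F_\tau$. Optional stopping gives $\mathbb E M_{x,\tau}(2\beta)=1$, so
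$$\mathbb E\,M_{x,\tau}(\beta)^2\le e^{8\beta^2\nu_*}.$$
Outside $\mathcal E_x$ we have $M_x=M_{x,\tau}$, which proves the first claim. The second follows from $\mathbb E[M_x1_{\mathcal E_x}]=\mathbb E[M_{x,\tau}1_{\mathcal E_x}]$ and the Cauchy–Schwarz inequality. ∎

### C. The Wishart ensemble

For the rest of this section we set $\Pi=\mathbb 1$ and
$$D=\frac{v}{2r}LL^\dagger,\qquad Z=\sum_xe^{D_{xx}/2}=\sum_xe^{\lambda h_x},\qquad\lambda=\frac v{4r}.$$
The $h_x$ are independent $\chi^2$ variables with $r$ degrees of freedom. The matrix $D$ is admissible if all $h_x\le2r$.

Let $\eta=2^{-11}$. We consider algorithms with $k\le\eta r$ calls, and take $\nu_*=2\eta r$. By Eq. (11), an exposed pixel has $1-P_{xx}>\eta$. Since $\sum_x(1-P_{xx})\le k$, at most $r$ pixels are exposed. Lemma 2 and the concavity of the square root now give
$$\mathbb E\big[M_x(\beta)^21_{\mathcal E_x^c}\big]\le e^{16\eta r\beta^2},\qquad\frac1n\sum_x\mathbb E\big[M_x(\beta)1_{\mathcal E_x}\big]\le e^{8\eta r\beta^2}\sqrt{\frac rn}.\tag{13}$$

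The next lemma shows that the remaining uncertainties of different pixels cannot cancel.

**Lemma 3.** *For $x\ne y$ and $0<\beta\le1/16$, the variables $e^{\beta h_x}$ and $e^{\beta h_y}$ have nonnegative covariance given $\mathcal F$.*

*Proof.* Here $\Sigma$ is a multiple of the identity, so every left answer $L^\dagger\xi$ is proportional to the next right vector. Hence $(\mathbb 1-P)LP'=0$, and $L=L(\mathbb 1-P')+PLP'$, where the first term is known. By Lemma 1, with $r'=\operatorname{rank}P'$ and $\bar h_x=|(\mathbb 1-P')L_x|^2$,
$$\mathbb E[e^{\beta(h_x+h_y)}|\mathcal F]=e^{\beta(\bar h_x+\bar h_y)}\big[(1-2\beta P_{xx})(1-2\beta P_{yy})-4\beta^2P_{xy}^2\big]^{-r'/2}.$$
Dropping the term $4\beta^2P_{xy}^2$ can only decrease the right side, and yields the product of the two conditional means. ∎

### D. One bright pixel

We first prove that, for an absolute $c_1>0$,
$$k_*(v,\varepsilon)\ge c_1\,v^2/\ln(1+v).\tag{14}$$
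At least one call is needed to distinguish $D=0$ from $D=1$ on a single pixel. It therefore suffices to treat large $v$. Set
$$n=\lceil v^8\rceil,\qquad r=\Big\lfloor\frac{v^2}{4\ln n}\Big\rfloor,\qquad\Delta=4\sqrt{r\ln n},\qquad\beta=\frac{2\Delta}r.$$
Then $\beta\to0$ as $v\to\infty$, while $r\beta^2=64\ln n$ and $\lambda\Delta\ge2\ln n$. We compare the Wishart ensemble with a *planted* one, in which a uniformly chosen row is tilted by $e^{\beta h_x}$.

*The moments differ.* By Eq. (4), the following hold with probability $1-o(1)$. In both ensembles $D$ is admissible. Without planting, all $h_x\le r+\Delta$, so $Z\le ne^{\lambda(r+\Delta)}$. With planting, the chosen row has $h_x\ge(r-\Delta)(1+2\beta)\ge r+2\Delta$, so $Z\ge n^2e^{\lambda(r+\Delta)}$. A successful algorithm would thus force a total variation distance of at least $1/3-o(1)$ between the two laws on $\mathcal F$.

*The observations do not.* The likelihood ratio on $\mathcal F$ is $\overline M=n^{-1}\sum_xM_x(\beta)$. Let
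$$M^\circ=\frac1n\sum_xM_x(\beta)1_{\mathcal E_x^c}\le\overline M.$$
Our parameters give $e^{16\eta r\beta^2}=n^{1/2}$. Lemma 3 and the independence of the rows give $\mathbb E[M_xM_y]\le1$ for $x\ne y$. Hence Eq. (13) implies
$$\mathbb EM^\circ\ge1-r^{1/2}n^{-1/4}\ge1-1/v,\qquad\mathbb E(M^\circ)^2\le1+n^{-1/2}.$$
The total variation distance is therefore
$$\mathbb E(1-\overline M)_+\le\mathbb E|1-M^\circ|\le\big(2/v+n^{-1/2}\big)^{1/2}\to0.$$
Thus $\eta r$ calls do not suffice, which proves Eq. (14).

### E. Many bright pixels

**Parameters.** Put $\Lambda=\ln(1+v\varepsilon)$. For an absolute constant $C_1\ge1$, fixed below, set
$$r=\Big\lfloor\frac{v^2}{32C_1\Lambda}\Big\rfloor.$$
Since $v^2/\Lambda\ge v/\varepsilon$, we can choose an absolute $\varepsilon_0>0$ such that $\varepsilon\le\varepsilon_0$ makes $r$ larger than both $8v$ and any required absolute constant. Then $\lambda\le1/32$. Write
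$$a=r\lambda^2=\frac{v^2}{16r}\ge2C_1\Lambda.$$

Two cases are already covered by Eq. (14):

* If $\varepsilon>\varepsilon_0$, then $\Lambda\ge\varepsilon_0\ln(1+v)$ by concavity.
* If $\varepsilon\le\varepsilon_0$ and $64a>\ln r$, then $r<4v^2/\ln r\le4v^2/\ln(1+v)$.

We may therefore assume $\varepsilon\le\varepsilon_0$ and $e^{64a}\le r$. Take $n=\lceil4re^a\rceil$, so that $n\le5re^a\le5r^2$. Write $\sigma^2=\operatorname{Var}Z$ and $\mu_2=\mathbb E\,e^{2\lambda h_x}$.

**The fluctuations exceed the tolerance.** We have $2a\le r\omega(2\lambda)\le4a$. Eq. (12) at $j=0$ gives
$$\frac{\sigma^2}{(\mathbb EZ)^2}=\frac{e^{r\omega(2\lambda)}-1}{n}\ge\frac{e^a-1}{5r}=\frac{16\,a(e^a-1)}{5v^2}.$$
The Cauchy–Schwarz inequality, applied to $\int_0^ae^{t/2}dt$, gives $a(e^a-1)\ge4(e^{a/2}-1)^2$. Moreover $e^{a/2}-1\ge(1+v\varepsilon)^{C_1}-1\ge C_1v\varepsilon$. Hence
$$\sigma\ge C_1\,\varepsilon\,\mathbb EZ.\tag{15}$$

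**A fixed share of the variance survives the calls.** An unexposed pixel has $\operatorname{Tr}\Gamma\ge(1-2\eta)r$. It follows that $\operatorname{Tr}\Gamma^2\ge r/2$ and $\operatorname{Tr}\omega(2\lambda\Gamma)\ge a$. By Eq. (12),
$$\operatorname{Var}(e^{\lambda h_x}|\mathcal F)\ge(1-e^{-a})\,\mu_2\,M_x(2\lambda)\,1_{\mathcal E_x^c}.$$
For $\beta=2\lambda$, the second bound in Eq. (13) is at most $\frac12e^{32\eta a-a/2}\le\frac12$. By Lemma 3, the conditional variance of $Z$ is at least the sum of those of its terms. Therefore
$$\mathbb E\operatorname{Var}(Z|\mathcal F)\ge\tfrac12(1-e^{-a})\,n\mu_2\ge\tfrac18(1-e^{-4a})\,n\mu_2\ge\frac{\sigma^2}8,\tag{16}$$
where the last step uses $\sigma^2=n\mu_2(1-e^{-r\omega(2\lambda)})$.

**The variance is not due to rare events.** Let $\zeta=\lambda(h_x-r)$. Then $\mathbb E\zeta^8=O(a^4)$, and Eq. (4) gives $\mathbb E\,e^{8|\zeta|}\le2e^{128a}$. Using $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ and the Cauchy–Schwarz inequality,
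$$\mathbb E(e^\zeta-\mathbb Ee^\zeta)^4\le16\,\mathbb E(e^\zeta-1)^4=O(a^2e^{64a}).$$
Also $\operatorname{Var}e^\zeta\ge e^{2a}-1\ge2a$. Each of the $n$ independent terms of $Z$ thus has kurtosis $O(e^{64a})=O(n)$. Consequently
$$\mathbb E(Z-\mathbb EZ)^4\le C_2\,\sigma^4,\tag{17}$$
with an absolute constant $C_2$ that does not depend on $C_1$.

**The algorithm fails.** Let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal F$, and put $Y=(Z-Z')^2$. Eqs. (16) and (17) give $\mathbb EY\ge\sigma^2/4$ and $\mathbb EY^2\le16C_2\sigma^4$. By the Paley–Zygmund inequality,
$$\Pr\big(|Z-Z'|\ge\sigma/4\big)\ge\frac9{16}\,\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\delta:=\frac1{512\,C_2}.$$
Now fix $C_1=16/\delta$. Markov's inequality and Eq. (15) give
$$\Pr\big(\varepsilon(Z+Z')\ge\sigma/4\big)\le8/C_1=\delta/2.$$
With probability at least $\delta/2$, we therefore have $|Z-Z'|>\varepsilon(Z+Z')$. In that event no number approximates both $Z$ and $Z'$ to relative accuracy $\varepsilon$.

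The output $\widehat Z$ is $\mathcal F$-measurable, so $(\widehat Z,Z)$ and $(\widehat Z,Z')$ have the same law. The algorithm thus fails with probability at least $\delta/4$. By Eq. (4), $D$ is inadmissible with probability at most $10r^2e^{-r/8}$, which is below $\delta/8$ for our choice of $\varepsilon_0$.

Every algorithm with at most $\eta r$ calls therefore fails with probability at least $\delta/8$ on some admissible $D$. On the other hand, the median of a constant number of independent runs reduces a failure probability of $1/3$ below $\delta/8$. Hence $k_*(v,\varepsilon)$ is at least an absolute constant times $r$. This completes the proof of Theorem 1. ∎

## VI. EXAMPLES

### A. Diagonal approximations

No rule that sees only the diagonal of $D$ can be uniformly accurate for Eq. (2). Let a single datum measure the total flux, so that all weights equal one when $m=0$. The covariances $D=s\mathbb 1$ and $D=s\,11^\dagger$ have the same diagonal. They give the values
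$$e^s\,(ne^s+n^2-n)\qquad\text{and}\qquad n^2e^{2s}.$$
The ratio tends to $e^s$ as $n\to\infty$. Any such rule, including that of Ref. [1], is therefore wrong on one of them by a factor of at least $e^{s/2}-o(1)$.

### B. Size of the gain

Suppose the pixel uncertainties $D_{xx}^{1/2}$ are at most $2$, so that $v=16$ in Eq. (2). The table lists numbers of calls that guarantee a given relative root-mean-square error for positive weights. They are evaluated from the worst-case bounds and hold for any image size.

| Estimator | Relative variance bound | 10% error | 1% error |
|---|---|---|---|
| Sample average | $(e^v-1)/k$ | $8.9\times10^8$ | $8.9\times10^{10}$ |
| Recombination (App. A) | $e^{v^2/(2k)}-1$ | $1.3\times10^4$ | $1.3\times10^6$ |
| Pinned recombination ($3k$ calls) | Eq. (10) | $1200$ | $8100$ |

### C. Full likelihood energies

Theorem 2 applies to the complete internal energy $U=\langle\mathcal H\rangle$ of both nonlinear likelihoods in Ref. [1]. Assume $D_{xx}\le v$ for all $x$.

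*Log-normal field.* Here $\mathcal H=\frac12|N^{-1/2}(d-Re^{m+\varphi})|^2$, with data $d$. The response is arbitrary, so interferometers are included. Minkowski's inequality and $\|e^{\varphi_x}\|_4\le e^{2v}$ give $\|\mathcal H\|_2\le Be^{4v}$, with
$$B=\tfrac12\Big(|N^{-1/2}d|+\sum_x|N^{-1/2}Re_x|\,e^{m_x}\Big)^2.$$

*Poisson log-normal field.* Let the expected counts be $\mu=Re^{m+\varphi}+b>0$, with $R,b\ge0$, and let $\mu^0$ be their value at $\varphi=0$. We normalize the energy as
$$\mathcal H=\sum_i\big[\mu_i-d_i-d_i\ln(\mu_i/d_i)\big]\ge0.$$
The numbers $\pi_{ix}=R_{ix}e^{m_x}/\mu_i^0$ satisfy $\sum_x\pi_{ix}\le1$, and Jensen's inequality gives $\ln(\mu_i/\mu_i^0)\ge\sum_x\pi_{ix}\varphi_x$. Hence
$$\mathcal H(\varphi)\le\mathcal H(0)+1^\dagger\mu+\sum_{ix}d_i\pi_{ix}|\varphi_x|.$$
Again $\|\mathcal H\|_2\le Be^{4v}$, now with $B=\mathcal H(0)+1^\dagger\mu^0+1^\dagger d$.

In both cases Theorem 2 applies with $A=1+U$ and $\ell=8v+2\ln(1+B)$. Thus $\lceil14\ell^2/\varepsilon^2\rceil$ samples give an unbiased estimate of $U$ with root-mean-square error at most $\varepsilon(1+U)$. This holds however strongly the terms of $U$ cancel, and the Poisson logarithm need not be expanded in a series.

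## VII. CONCLUSION

The exponential terms of log-normal free energies can be evaluated without knowing all entries of the covariance. For positive weights and log-variances up to $v$, the worst-case cost is $\Theta(v^2/\ln(1+v\varepsilon))$ products and samples. Probing by products alone, as in the original FrEE scheme, cannot be improved below a cost exponential in $v$.

These statements have three limits. First, the lower bounds treat $D$ as a black box, and do not cover methods that exploit a known formula for $D^{-1}$. Second, we count calls only: Eq. (6) still visits every term of the moment, and the integral in Eq. (3) may need many evaluations of a general $f$. Third, Theorem 2 is optimal up to constants among methods that use only samples, by Appendix A, but we have not determined how much products help for general energies.

## Appendix A: Samples only

Apply Eq. (6) without pins. By Eq. (9), the relative variance is at most $e^{v^2/(2k)}-1$. This is below $\varepsilon^2/3$ for $k\ge2v^2/\varepsilon^2$, so Chebyshev's inequality gives the upper bound of Theorem 3(a).

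For the lower bound, take one pixel with $D=v$ or $D=v-6\varepsilon$. The two moments differ by the factor $e^{3\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$. Success therefore requires a total variation distance of at least $1/3$ between the laws of the $k$ samples.

With $y=6\varepsilon/v\le0.6$, the Kullback–Leibler divergence per sample is $\frac12[-y-\ln(1-y)]\le y^2/2$. Pinsker's inequality gives $1/9\le ky^2/4$, that is, $k\ge v^2/(81\varepsilon^2)$. ∎

In this example, $f=e^\varphi$ satisfies the assumptions of Theorem 2 with $A=\langle f\rangle$ and $\ell=v$. The sample size $\ell^2/\varepsilon^2$ in that theorem is thus of the optimal order.

## Appendix B: Products only

For the upper bound of Theorem 3(b), draw $\alpha$ with probability proportional to $w_\alpha$, and compute $e^{u_\alpha^\dagger Du_\alpha/2}$ with one product. This variable lies in $[1,e^{v/2}]$, so its relative variance is at most $e^{v/2}$. Averaging over independent draws and multiplying by $\sum_\alpha w_\alpha$ gives the claim.

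For the lower bound, let $Z=\sum_xe^{D_{xx}/2}$, $k=\lfloor e^{v/500}\rfloor$ and $n=k^{11}$, with $v\to\infty$. We may assume that the algorithm applies $D$ to exactly $k$ orthonormal vectors.

### 1. The ensemble

We use the setting of Sects. V A and V B. Split $\mathbb R^r$ into coordinate blocks $E_0,\dots,E_k$, and define a diagonal matrix $\Sigma_0$ as follows:

* For $i\ge1$, the block $E_i$ has dimension $16k$, and $\Sigma_0$ equals $i^2$ on it.
* The block $E_0$ has dimension $r_0=k^9$, and $\Sigma_0$ equals $s_0=16k^{-5}$ on it.

Let $\Pi$ project onto $E_0$, and put $\Sigma=v\Sigma_0/(48k^4)$. Then $\operatorname{Tr}\Sigma\le2v/3$, of which $E_0$ contributes $v/3$.

By Eq. (4) and a union bound over rows and blocks, all $D_{xx}$ equal $\operatorname{Tr}\Sigma+o(v)$ with probability $1-o(1)$. Tilting one row with $\beta=1/16$ raises its diagonal entry by $v/21+o(v)$. This keeps $D$ admissible and increases $Z$ by a factor of at least $e^{v/42-o(v)}/n\to\infty$. It remains to find a row whose tilt the algorithm cannot detect.

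### 2. The explored directions

Just before the $j$th product, $\xi_j$ lies in the range of the current $P$. By Lemma 1, the projection of $t_j=L^\dagger\xi_j$ onto the range of the current $P'$ is a standard Gaussian there. Complete it with independent auxiliary Gaussians to a standard Gaussian vector $g_j\in\mathbb R^r$.

The $g_j$ are then independent, and $t_j-g_j$ lies in the span of the earlier right vectors $z_1,\dots,z_{j-1}$. Since $z_j=\Sigma t_j$, induction shows that every $z$ in the span of $z_1,\dots,z_k$ has the form
$$z=\sum_{j=1}^kQ_j(\Sigma_0)\,g_j,$$
with polynomials $Q_j$ of degree at most $k$ that vanish at zero.

Write $Q=(Q_1,\dots,Q_k)^\dagger$. The component of $z$ in $E_i$ is $G_iQ(i^2)$ for $i\ge1$, and $G_0Q(s_0)$ for $i=0$, where the $G_i$ are standard Gaussian matrices with $k$ columns.

The singular values of a $p\times k$ standard Gaussian matrix, $p\ge k$, lie within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [19]. Taking $t=\sqrt k$, we obtain with probability $1-o(1)$, for all such $z$ simultaneously,
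$$|z|\ge2\sqrt k\,\max_{1\le i\le k}|Q(i^2)|,\qquad|\Pi z|\le2\sqrt{r_0}\,|Q(s_0)|.$$

Interpolate $Q$ at the nodes $0,1,4,\dots,k^2$. At $s_0\in[0,1]$, the Lagrange polynomial of the node $i^2$ has modulus at most
$$\frac{s_0}{i^2}\prod_{1\le j\le k,\;j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{s_0}{i^2}\,\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac{2s_0}{i^2}.$$
Hence $|Q(s_0)|\le4s_0\max_i|Q(i^2)|$, and so $|\Pi z|\le64|z|/k$. Summing over an orthonormal basis of the explored directions gives
$$\operatorname{Tr}[\Pi(\mathbb 1-P')]\le4096/k.$$

### 3. An undetectable row

Since $\sum_x(1-P_{xx})\le k$, some fixed pixel $x$ satisfies
$$\mathbb E\,[r_0(1-P_{xx})]\le r_0k/n=1/k.$$
Take $\nu_*=k^{-1/2}$. Eq. (11) and Markov's inequality then give $\Pr(\mathcal E_x)\to0$.

By Lemma 2, the variable $M_x1_{\mathcal E_x^c}$ has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in mean square. The total variation distance $\mathbb E(1-M_x)_+$ between the tilted and untilted observations therefore tends to zero. No algorithm with $k$ products can succeed on both ensembles, which proves Theorem 3(b). ∎

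## References

[1] T. A. Enßlin and J. Knollmüller, *Correlated signal inference by free energy exploration*, arXiv:1612.08406.

[2] J. Knollmüller and T. A. Enßlin, *Metric Gaussian variational inference*, arXiv:1901.11033.

[3] P. Frank, R. Leike, and T. A. Enßlin, *Geometric variational inference*, arXiv:2105.10470.

[4] G. Papandreou and A. L. Yuille, *Gaussian sampling by local perturbations*, NIPS (2010).

[5] A. Mathur, S. Moka, and Z. Botev, *Variance reduction for matrix computations with applications to Gaussian processes*, arXiv:2106.14565.

[6] E. N. Epperly, *Make the most of what you have: Resource-efficient randomized algorithms for matrix computations*, arXiv:2512.15929, Sect. 17.2.

[7] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, *Hutch++: Optimal stochastic trace estimation*, arXiv:2010.09649.

[8] D. P. Woodruff, F. Zhang, and Q. Zhang, *Optimal query complexities for dynamic trace estimation*, arXiv:2209.15219.

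[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.

[10] D. J. Finney, *On the distribution of a variate whose logarithm is normally distributed*, Suppl. J. R. Stat. Soc. **7**, 155 (1941).

[11] B. Ghazi, P. Kamath, and P. Raghavendra, *Dimension reduction for polynomials over Gaussian space and applications*, arXiv:1708.03808.

[12] A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. **19**, 385 (2008).

[13] P. Raghavendra and N. Tan, *Approximating CSPs with global cardinality constraints using SDP hierarchies*, SODA (2012).

[14] Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber, *Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations*, arXiv:2207.06503.

[15] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Commun. Math. Phys. **325**, 333 (2014).

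[16] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT (2020).

[17] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS (2023).

[18] E. Nelson, *The free Markoff field*, J. Funct. Anal. **12**, 211 (1973).

[19] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
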